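# Interaction and Approximate Parameter Sharing in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning (IL) from an optimal expert whose $Q$-function is linear in $d$ known features. Rajaraman et al. [1] showed that, given $N$ episodes of length $H$, the suboptimality $\widetilde O(dH^2/N)$ of behavior cloning improves to $\widetilde O(dH/N)$ if the expert uses exactly the same parameter at every step. We ask whether approximate sharing is enough.

Without interaction it is not: an arbitrarily small violation restores the rate $dH^2/N$. With interaction it is. If the steps fall into $K$ known groups, each sharing a parameter up to error $\Delta$, we give a learner with suboptimality $\widetilde O(dH(K+\Delta)/N)$. Recoverability is the special case in which the shared parameter is zero.

Every time-homogeneous instance satisfies this condition with $K\approx\Delta\approx\sqrt H$, and we prove that the resulting bound is tight. For time-homogeneous instances with $d\gtrsim\log^3H$, the minimax rate is therefore $\widetilde\Theta(dH^{3/2}/N)$ with interaction and $\widetilde\Theta(dH^2/N)$ without it. This separation holds for a noiseless, realizable expert and assumes neither recoverability nor parameter sharing.

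## 1 Introduction

An imitator that makes one mistake may reach states about which its demonstrations say nothing. In the worst case its suboptimality then grows quadratically in the horizon, even if it can query the expert [2]. Rajaraman et al. [1] identified two ways around this. A tabular learner that queries a *recoverable* expert pays only linearly in the horizon. So does an offline learner whose linear expert *shares one parameter* across time.

Both assumptions are demanding. Many tasks contain irreversible mistakes. And even when the environment never changes, the optimal action depends on the time remaining. In that case, however, the expert's values change slowly. This paper determines what such approximate sharing is worth.

**Notation:** An MDP has horizon $H$, a finite action set and rewards in $[0,1]$. The value of a policy is $J(\pi)$, and $Q_t^*,V_t^*$ are the optimal value functions at time $t$. The expert $\pi^*$ is greedy for $Q^*$ and breaks ties in a fixed order. The suboptimality of $\widehat\pi$ is $J(\pi^*)-J(\widehat\pi)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and tildes hide logarithms. Rates are understood to be capped at $H$.

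**Definition 1** (Interaction models [1]). *In the no-interaction setting, the learner receives $N$ independent expert trajectories. In the active setting, it runs $N$ episodes and may ask for the expert's action at each state it visits. In both, the transitions are unknown and the rewards are unobserved.*

**Definition 2** (Linear-$Q^*$ setting). *The learner knows features $\phi_t(s,a)\in\mathbb R^d$ with $\|\phi_t(s,a)\|_2\le1$, and a bound $B\ge1$. There are unknown $\theta_t$ with $\|\theta_t\|_2\le B$ such that $Q_t^*(s,a)=\langle\theta_t,\phi_t(s,a)\rangle$ for all $t,s,a$.*

This is the setting of [1, Remark 1], and we work in it throughout. The bound $B$ enters only through a logarithm.

**Definition 3** ($(K,\Delta)$-sharing). *The learner knows $\Delta$ and a partition of $[H]$ into $K$ groups. For each group $I$ there is an unknown $u_I$ with $\|u_I\|_2\le B$ such that*
$$|\langle\theta_t-u_I,\ \phi_t(s,a)-\phi_t(s,a')\rangle|\le\Delta\qquad\text{for all }t\in I\text{ and all }s,a,a'.$$

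Exact parameter sharing is the case $K=1$, $\Delta=0$. The $\mu$-recoverability assumption, $V_t^*(s)-Q_t^*(s,a)\le\mu$, is exactly the case $K=1$, $u_I=0$, $\Delta=\mu$. In this setting, the two assumptions of [1] are thus instances of one condition.

**Informal Theorem 1** (Formal version: Theorems 1 and 3). *Under $(K,\Delta)$-sharing, an active learner achieves suboptimality $\widetilde O(dH(K+\Delta)/N)$. Every no-interaction learner incurs $\gtrsim dH^2/N$, even for $K=1$ and arbitrarily small $\Delta>0$.*

Approximate sharing holds automatically when the environment does not change.

**Definition 4** (Time-homogeneous instance). *The transitions, rewards and features do not depend on $t$. The parameters $\theta_t$ may depend on $t$.*

**Informal Theorem 2** (Formal version: Theorems 2, 3 and 4). *For time-homogeneous instances with $d\gtrsim\log^3H$, the minimax suboptimality is $\widetilde\Theta(dH^{3/2}/N)$ in the active setting and $\widetilde\Theta(dH^2/N)$ in the no-interaction setting.*

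Hence neither interaction nor time-homogeneity improves the quadratic rate alone, while together they save a factor $\sqrt H$.

### 1.1 Related Work

The closest work is [1]. To our knowledge, its behavior cloning bound $\widetilde O(dH^2/N)$ was the best guarantee for Definition 4 in either interaction model. Guarantees for DAGGER [4] and its refinements [1, 5] scale with $\mu H$, and here $\mu$ can be of order $H$. Foster et al. [5] show that interaction cannot improve on log-loss behavior cloning in the worst case over policy classes.

Interaction is known to help when labels are charged per state [6], when the expert is noisy [7], and when its policy is not realizable [8, 9]. Value-based IL [9, 10] allows suboptimal experts and obtains rates of order $N^{-1/2}$. The work [11] combines linear values and expert queries with resets and observed rewards. The exponent $3/2$ also occurs in tabular IL with *known* transitions [2, 3], where it comes from the cancellation of estimation errors.

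Our learner collects data as in [4]. Learning a single vector from optimal actions is online inverse linear optimization, where regret $O(d\log N)$ is known [12, 13]. Running such a method separately at each step pays the full range of the action gaps $H$ times. We borrow centroid cuts from [12] and multiplicative bets from [14]; see [15] for a related reweighting rule. The new element is the coupling of the steps through a geometric mean.

Our active lower bound adapts two devices from hardness results for planning with linear $Q^*$: nearly orthogonal hidden actions [16, 17] and hidden hypercube corners [18]. Those instances hide a single secret, which an expert would reveal. We must hide $\sqrt H$ independent secrets from a learner who has the expert's help, using one transition kernel and polylogarithmically many features. Lemma 1 uses the trigonometric form of Assouad's snowflake embedding [19].

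## 2 Approximate sharing in the active setting

Increasing $\Delta$ only weakens Definition 3, so we assume $\Delta\ge1$ in this section. The learner writes each parameter as a shared vector $u$ plus a correction in the convex set
$$\mathcal V_t=\{v:\ \|v\|_2\le2B+1,\ \ |\langle v,\phi_t(s,a)-\phi_t(s,a')\rangle|\le2\Delta\ \text{ for all }s,a,a'\}.$$
Set $\lambda=1+\ln(128N)$ and $\eta=1/(80\Delta\lambda)$. Define the nondecreasing log-concave function
$$f(x)=\begin{cases}(1+x)_+,&x\le1,\\ 2e^{(x-1)/2},&x>1.\end{cases}$$

---

**Algorithm 1**

1. For each group $I$, initialize $\mathcal U_I$ to the ball of radius $2B+1$. For each $t$, initialize $F_t\equiv1$ on $\mathbb R^d$.
2. In each of the $N$ episodes:
   - Let $W_t(u)=\int_{\mathcal V_t}F_t(u+v)\,dv$. For each group $I$, let $u$ have density proportional to $\prod_{t\in I}W_t(u)^{1/|I|}$ on $\mathcal U_I$. Given $u$, let $v_t$ have density proportional to $F_t(u+v)$ on $\mathcal V_t$, for $t\in I$.
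   - Play greedily for $\widehat\theta_t=\mathbb E[u+v_t]$. Record $g_t=\phi_t(s_t,\pi_t^*(s_t))-\phi_t(s_t,a_t)$.
   - Call $t\in I$ *wide* if $\langle u,g_t\rangle$ has standard deviation at least $40\Delta$, and *narrow* otherwise.
   - For each wide $t\in I$, intersect $\mathcal U_I$ with $\{u:\langle u,g_t\rangle\ge-2\Delta\}$. For each narrow $t$, multiply $F_t(\theta)$ by $f(\eta\langle\theta,g_t\rangle)$.
3. Return one of the $N$ greedy policies, chosen uniformly at random.

---

**Theorem 1.** *Under $(K,\Delta)$-sharing with $\Delta\ge1$, Algorithm 1 satisfies*
$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\lesssim\frac{dH\,\big(K+\Delta\log(2N)\big)\log(2NB)}{N}.$$

The bound does not depend on the number of states or actions. The proof charges mistakes in two ways. A wide step removes a constant fraction of its group's weight. This happens in only $\widetilde O(dK)$ episodes, each of which costs at most $H$. A narrow step is charged its actual action gap, and these gaps total $\widetilde O(dH\Delta)$. The exponential branch of $f$ keeps this second charge valid when the true parameter lies far in the tail of the learner's distribution.

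**Remark 1.** Both terms are necessary, by the rare-state argument of [2]. Suppose $N\ge dH$, $\Delta\le H$, and the groups are intervals of nearly equal length. Hide independent bits at state–time pairs in the first half of the episode, each met with probability $1/(2N)$. Each bit goes unseen with probability at least $1/2$. Definition 3 permits order $dK$ bits that each cost order $H$ when guessed wrongly. It also permits order $dH$ bits that each cost order $\Delta$.

**Theorem 2.** *For time-homogeneous instances, there is an active learner with*
$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\lesssim\frac{dH^{3/2}\log(2N)\log(2NB)}{N}.$$

*Proof.* The Bellman operator is monotone and commutes with adding constants. Starting from $Q^*_{H+1}=0$, induction gives $0\le Q_t^*-Q_{t+1}^*\le1$. Divide $[H]$ into at most $\lceil\sqrt H\rceil$ intervals of length at most $\lceil\sqrt H\rceil$, and take $u_I=\theta_{\max I}$. Then $\langle\theta_t-u_I,\phi(s,a)\rangle\in[0,\sqrt H]$ for $t\in I$. Apply Theorem 1 with $\Delta=\sqrt H$. ∎

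## 3 Approximate sharing in the no-interaction setting

In our lower bounds, $H$ exceeds a universal constant, $C$ is a universal constant, and the instances have $B=\sqrt d\,H^{O(1)}$. The learner may output a randomized, history-dependent policy.

**Theorem 3.** *In the no-interaction setting, every learner has worst-case expected suboptimality $\gtrsim\min\{H,dH^2/N\}$ on each of the following classes:*

(i) *time-homogeneous instances, for $d\ge C\log H$;*

(ii) *instances with $(1,\Delta)$-sharing, for $d\ge4$ and any $\Delta>0$.*

This matches behavior cloning [1, Theorem 4] up to logarithms. In the hard instance, the expert has a tiny preference between two actions, and the sign of this preference varies with time. The other action is almost as good for the expert. However, it leads to a decision with large stakes that never appears in the demonstrations.

To produce time-varying preferences from a fixed kernel, we use the following lemma. From now on, $h$ denotes the number of steps remaining. We subtract $1/2$ from every reward, and write $\bar Q_h,\bar V_h$ for the resulting optimal values. Let $\delta=c_0/\log H$ for a small universal $c_0$. Call $F:\{0,\dots,H\}\to\mathbb R$ *admissible* if it vanishes for $h\le H/8$ and $|F(h+1)-F(h)|\le\delta$ for all $h$.

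**Lemma 1.** *There is a linear space $\mathcal L$ of functions of $h$, of dimension $O(\log H)$ and containing the constants, with the following property. For every admissible $F$, one can construct $H$ actions, each leading into a deterministic time-homogeneous cycle, such that:*

- *the function $h\mapsto\bar Q_h$ of each action and of each cycle state lies in $\mathcal L$;*
- *for every $h\le H$, the maximum of $\bar Q_h$ over the $H$ actions is $F(h)$.*

We call these actions the *menu* of $F$. A state offering exactly these actions is the *menu state* of $F$.

## 4 A matching lower bound in the active setting

**Theorem 4.** *Let $d\ge C\log^3H$. For every active learner there is a time-homogeneous instance, with $O(H^4)$ actions, on which*
$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\gtrsim\min\Big\{\frac{H}{\log^2H},\ \frac{dH^{3/2}}{N\log^5H}\Big\}.$$
*This holds even if rewards are observed and each query returns the whole vector $Q_t^*(s,\cdot)$.*

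The instance has order $\sqrt H$ *mazes*, each entered at its own time. A maze is a hypercube with a hidden goal, and each move costs about $\sqrt H$. The expert reaches the goal in $O(\log H)$ moves. A learner that has not seen this maze wanders for $\sqrt H$ moves and loses about $H$.

Time-homogeneity creates two obstacles.

First, behavior that is optimal at one time is nearly optimal at nearby times, so a maze must also accept the goals of other times. We let different mazes read different coordinates of the secret. A goal learned in one maze then does not open another.

Second, the changing goals must be generated by the transitions, and a menu state that generated them would display them all. We place that menu behind a *lock*, whose password at each time is an independent secret.

## 5 Conclusion

Parameter sharing must be exact to help an offline learner in the worst case, whereas an active learner needs it only approximately. Time-homogeneous problems supply approximate sharing automatically, and interaction then improves the minimax horizon exponent from $2$ to $3/2$. Our results are statistical, and we have not bounded the running time of Algorithm 1. The optimal active exponent for constant dimension, or for a constant number of actions, remains open.

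# Appendix A

Throughout we use the performance difference identity
$$J(\pi^*)-J(\pi)=\mathbb E_\pi\sum_{t=1}^H\big(V_t^*(s_t)-Q_t^*(s_t,a_t)\big).\tag{1}$$
Its summands, the *gaps*, are nonnegative.

## A.1 Proof of Theorem 1

Marginals of log-concave functions are log-concave [20]. A real log-concave variable $Y$ with standard deviation $\varsigma>0$ has density at most $1/\varsigma$ and satisfies [21, Section 5]
$$\Pr(Y\le\mathbb EY)\ge1/e,\qquad\Pr(|Y-\mathbb EY|>r\varsigma)\le e^{1-r}.\tag{2}$$

Fix a group $I$ and define
$$Z=\int_{\mathcal U_I}\prod_{t\in I}W_t(u)^{1/|I|}\,du.$$
Each $F_t$ is log-concave. Hence so is each $W_t$, and so is the density of $u$. The proof of Lemma 3 below, applied after each episode, shows that $Z$ stays positive. The algorithm is therefore well defined.

The gap at step $t$ is $\ell_t=\langle\theta_t,g_t\rangle\ge0$. Since the learner is greedy, $\langle\widehat\theta_t,g_t\rangle\le0$.

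**Lemma 2.** *An episode multiplies $Z$ by at most $1+1/(16N)$. If $I$ contains a wide step, it multiplies $Z$ by at most $7/8$.*

*Proof.* Fix the observed episode, and take expectations over the algorithm's variables $u,v_t$ before the update. Put $Y_t=\langle u,g_t\rangle$ and $X_t=\langle u+v_t,g_t\rangle$. Then
$$|X_t-Y_t|\le2\Delta,\qquad\mathbb EX_t\le0,\qquad\mathbb EY_t\le2\Delta.$$

If $t$ is wide, its cut removes probability
$$\Pr(Y_t<-2\Delta)\ge\Pr(Y_t<\mathbb EY_t-4\Delta)\ge\frac1e-\frac1{10}>\frac14.\tag{3}$$

If $t$ is narrow, put $\xi=\eta(X_t-\mathbb EX_t)\ge\eta X_t$. We have $|\xi|\le\eta(|Y_t-\mathbb EY_t|+4\Delta)$. With (2), this gives
$$\mathbb Ee^{\lambda|\xi|}\le2e^{0.55}<4,\qquad\mathbb E\xi_+=\tfrac12\mathbb E|\xi|\le22\eta\Delta\le\tfrac1{16}.$$
For every real $x$,
$$f(x)\le1+x+2e^{|x|}\mathbb 1(|x|>1)\le1+x+2e^{1-\lambda}e^{\lambda|x|}.$$
Let $f_t=f(\eta X_t)\le f(\xi)$. Since $8e^{1-\lambda}=1/(16N)$,
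$$\mathbb Ef_t\le1+\frac1{16N},\qquad\mathbb E(f_t-1)_+\le\frac18.\tag{4}$$

Set $f_t=1$ at wide steps, so that (4) holds there too. Let primes denote updated quantities. Then $W_t'(u)=W_t(u)\,\mathbb E[f_t\mid u]$, and the AM–GM inequality gives
$$\frac{Z'}Z=\mathbb E\Big[\mathbb 1(u\in\mathcal U_I')\prod_{t\in I}\mathbb E[f_t\mid u]^{1/|I|}\Big]\le\frac1{|I|}\sum_{t\in I}\mathbb E\big[\mathbb 1(u\in\mathcal U_I')f_t\big].$$
By (4), each summand is at most $1+1/(16N)$. If there is a wide step, each is at most $3/4+1/8$, by (3) and (4). ∎

Let $C_I$ be the number of episodes with a wide step in $I$. Let $S_I$ be the sum of $\ell_t$ over all narrow steps in $I$, across all episodes.

**Lemma 3.** *With $\Lambda=1+2d\ln(2N(2B+1))$, we have $C_I/8+\eta S_I/(2|I|)\le\Lambda$.*

*Proof.* Let $\varepsilon=1/(2N)$, and note that $\|g_t\|_2\le2$. The ball of radius $\varepsilon$ about $u_I$ is never cut, because on it
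$$\langle u,g_t\rangle\ge\ell_t-\Delta-2\varepsilon\ge-2\Delta.$$
Likewise, $\mathcal V_t$ contains the ball of radius $\varepsilon$ about $\theta_t-u_I$.

For $u$ and $v$ in these two balls, $\langle u+v,g_t\rangle\ge\ell_t-4\varepsilon$. We have $\ln f(x)\ge x/2$ for $x\ge0$, and $\ln f(x)\ge2x$ on $[-1/2,0]$. Therefore
$$\ln f(\eta\langle u+v,g_t\rangle)\ge\eta\ell_t/2-8\eta\varepsilon.$$
Restrict both integrals in $Z$ to these balls and compare volumes. This gives
$$\ln\frac{Z_{\rm final}}{Z_{\rm initial}}\ge-2d\ln\frac{2B+1}{\varepsilon}+\frac{\eta S_I}{2|I|}-4\eta.$$
By Lemma 2, the left side is at most $1/16-C_I/8$. The claim follows since $1/16+4\eta\le1$. ∎

Now consider one episode, conditionally on the earlier ones. Its policy is deterministic, so whether step $t$ is wide is determined by $s_t$. From the first wide step onward, the conditional expected sum of gaps is a difference of two values, and hence at most $H$. All earlier steps are narrow. Summing (1) over episodes and applying Lemma 3,
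$$N\,\mathbb E[J(\pi^*)-J(\widehat\pi)]\le\mathbb E\sum_I(HC_I+S_I)\le8HK\Lambda+160H\Delta\lambda\Lambda.\qquad∎$$

## A.2 Proof of Lemma 1

Choose $P=2^b\in[4H,8H)$ and define
$$\psi(h)=\sin\frac{2\pi h}P,\qquad\varrho(x)=\sum_{k=1}^b2^k\Big(1-\cos\frac{2\pi x}{2^k}\Big).$$
Both functions have period $P$. The function $\varrho$ is $2\pi b$-Lipschitz, with $\varrho(0)=0$ and $0\le\varrho\le4P$. For $1\le|x|\le H$, the term with $2|x|\le2^k<4|x|$ shows that $\varrho(x)\ge|x|$.

We have $\psi\ge0$ on $[0,H]$ and $\psi\gtrsim1$ on $[H/8-1,H]$. Also $|F|\le\delta H$. Hence $\widetilde F=F/\psi$, with $\widetilde F(0)=0$, is $\gamma$-Lipschitz for some $\gamma\asymp\delta$. For $n\in[H]$, put
$$f_n(h)=\psi(h)\big(\widetilde F(n)-\gamma\varrho(h-n)\big).$$
Then $f_n\le F$ on $\{0,\dots,H\}$, with equality at $h=n$, and $f_n(0)=0$. The increments of $f_n$ over all integers are $O(b\gamma)$. For small $c_0$ they lie in $[-1/2,1/2]$.

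Build a cycle on $\mathbb Z/P\mathbb Z$ in which position $k$ pays the centered reward $f_n(k+1)-f_n(k)$ and moves to $k+1$. The value of position $k$ is $f_n(k+h)-f_n(k)$. The $n$th menu action copies the action at position $0$, so its value is $f_n(h)$.

All these functions are trigonometric polynomials in $h$ with frequencies among $0$, $2\pi/P$ and $2\pi/2^k\pm2\pi/P$ for $k\in[b]$. Take $\mathcal L$ to be the space of such polynomials. ∎

In the constructions below, centered rewards are zero unless stated otherwise. The *sink* is an absorbing state with centered reward zero. Action sets are padded with duplicates to a common size. The state space contains every menu that arises under some choice of the secrets, so the state space does not reveal them.

## A.3 Proof of Theorem 3

We use $M$ independent copies of one gadget. Each copy has independent uniform secret signs $\tau$ and $\sigma_n$, for $H/2<n\le H$.

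At the copy's *cliff*, action $\tau$ leads to the sink. Action $-\tau$ leads to an absorbing *pit* with centered reward $-1/2$. Thus
$$\bar Q_h(\text{cliff},a)=-(h-1)(1-a\tau)/4,\qquad\bar V_h(\text{cliff})=0.$$

For $a=\pm1$, set $F_a(h-1)=-\delta$ if $H/2<h\le H$ and $a\ne\sigma_h$, and let $F_a$ be zero elsewhere. This function is admissible. Fix $0<\epsilon\le1/(4N)$.

For each $n$ there is a state $z_n$ with actions $\pm1$. With probability $\epsilon$, action $a$ leads to the menu state of $F_a$. Otherwise it leads to the sink if $a=\sigma_n$, and to the cliff if $a\ne\sigma_n$. Consequently,
$$\bar Q_h(z_n,a)=\epsilon F_a(h-1),\qquad\bar V_h(z_n)=0.$$

With probability $p=\min\{1,MH/(8N)\}$, an episode picks a copy and an index $n$ uniformly. It then follows a deterministic chain that reaches $z_n$ with $n$ steps remaining. Otherwise the episode starts in the sink. Chain states have centered value zero for every $h$.

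**Linearity.** Every $Q$-function is a known combination of $h$, a basis of $\mathcal L$, and three functions per copy: $\tau(h-1)$ and $\epsilon F_{\pm1}(h-1)$. So in case (i) we may take $M\asymp d$.

In case (ii), features may depend on time, so we absorb the known functions of $h$ into them. The parameter then consists of a constant coordinate and, for each copy, the triple $(\tau,\epsilon F_1(h-1),\epsilon F_{-1}(h-1))$. Replacing each triple by $(\tau,0,0)$ gives a shared parameter with error at most $\epsilon\delta$. Take $\epsilon\le\Delta$ and $M=\lfloor(d-1)/3\rfloor$.

In both cases, rescaling gives the normalization of Definition 2.

**Suboptimality.** At $z_n$ with $n$ steps remaining, the expert's unique optimal action is $\sigma_n$. No demonstration therefore visits a cliff.

Fix the copy and index of the test episode. With probability at least $1/2$, the data contain neither this pair nor any menu state. On that event, $\sigma_n$ and $\tau$ are independent and uniform given the data. The learner then enters the pit with probability $(1-\epsilon)/4$, incurring a gap of $(n-2)/2\gtrsim H$. By (1), its suboptimality averaged over the secrets is $\gtrsim pH$. ∎

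## A.4 Proof of Theorem 4

We construct one gadget of dimension $O(\log^3H)$ and take copies at the end.

### Secrets and time profiles

By Hoeffding's inequality and a union bound, for $m$ a large constant multiple of $\log H$ there is a code $\mathcal C\subset\{\pm1\}^m$ of size $2H^4$ such that
$$\kappa(y,z):=\langle y,z\rangle/m\in[-1/10,1/10]\qquad\text{for distinct }y,z\in\mathcal C.$$
Distinct codewords differ in at least $0.45m$ places. We take $m$ large enough that $2^{-0.45m}\le H^{-4}$. Fix a map $\sigma:\mathcal C\to\{\pm1\}$ that takes each value equally often.

Put $L=\lfloor\sqrt H\rfloor$, $T=10L$ and $D=\lceil2\log_2H\rceil$. Put $G=c_1\delta L/m$ for a small universal $c_1$. Define the *epochs* and the *maze indices*
$$\mathcal N=\{n:H/5\le nT\le H+T\},\qquad\mathcal J=\{j:0.6H\le jT\le0.9H\}.$$
Assign distinct public codewords $y^j$ to the indices $j\in\mathcal J$.

The secrets are independent uniform *passwords* $c(n,k,v)\in\mathcal C$, for $n\in\mathcal N$, $k\in[m]$ and $v=\pm1$. The *goal* of epoch $n$ in maze $j$ is
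$$g^{n,j}=\big(\sigma(c(n,k,y^j_k))\big)_{k\in[m]}.$$

Fix smooth functions $\chi,\beta,\widetilde\beta:\mathbb R\to[0,1]$ such that:

- $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$;
- $\beta=1$ on $[-0.5,0.5]$ and $\beta=0$ outside $[-0.6,0.6]$;
- $\widetilde\beta=1$ on $[-0.7,0.7]$ and $\widetilde\beta=0$ outside $[-0.8,0.8]$.

For $e\in\{0,1\}$, with sums over epochs $n$ of parity $e$, define
$$w(h)=G\chi(h/H),\qquad\alpha_e(h)=w(h)\sum_n\beta(h/T-n),\qquad\Omega_e(h)=C_1mG\sum_n\widetilde\beta(h/T-n).$$
The bumps within each sum have disjoint supports, so $0\le\alpha_e\le w$.

Let $n_e(h)$ be the epoch of parity $e$ nearest to $h/T$. For $\iota=(e,k,v)$, write $c_\iota(h)=c(n_e(h),k,v)$. This password is constant on each bump of $\Omega_e$.

For $q\in\{1,1/L\}$ and any function $F$, define $F^{(q)}(h)=F(h)+(F(h+1)-F(h))/q$. Then
$$(1-q)F(h-1)+qF^{(q)}(h-1)=F(h).\tag{5}$$

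We have $|\alpha_e'|\lesssim G/L$ and $|\alpha_e''|\lesssim G/L^2$. So we can fix the universal constant $C_1$ such that $4m|\alpha_e^{(q)}|\le\Omega_e$.

The functions $m\alpha_e^{(q)}$, $\Omega_e$ and $Lw^{(q)}$ all have increments $O(mG/L)$, and they vanish for $h\le H/8+D+1$. Both properties persist if each bump of $\Omega_e$ is multiplied by its own number in $[-1,1]$. Every menu below uses a bounded combination of such functions, shifted by at most $D+1$. All of them are therefore admissible when $c_1$ is small.

### Locks

Fix $\iota=(e,k,v)$, and abbreviate $\Omega=\Omega_e$ and $c=c_\iota$. A lock state has a depth $i<D$ and a public payoff function $R(h,y)$. Its actions include *guesses* $y\in\mathcal C$.

- An *entrance* has depth $0$ and is labeled by one of the functions $\zeta=\pm4m\alpha_e^{(q)}$. Its payoff is $R(h,y)=\zeta(h)\sigma(y)$. All guesses are allowed.
- A state of depth $i\ge1$ is labeled by the previous guess $z$, and by the set $S$ of epochs $n$ of parity $e$ with $c(n,k,v)=z$. Its payoff is $R(h,y)=8\Omega(h+i)\kappa(z,y)$. All guesses $y\ne z$ are allowed. The state also offers the menu of the function $F_S$, where $F_S(h)=8\Omega(h+i)$ if $n_e(h+i)\in S$, and $F_S(h)=-8\Omega(h+i)$ otherwise.

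A guess $y$ has two equally likely outcomes. One is the state of depth $i+1$ with previous guess $y$. The other is the menu state of
$$h\mapsto2R(h+1,y)-8\Omega(h+i+1).$$
In place of a state of depth $D$, we use the menu state of $h\mapsto8\Omega(h+D)\kappa(y,c(h+D))$.

**Lemma 4.** *At a lock state of depth $i$, we have $\bar V_h=R(h,c(h+i))$, and an allowed guess has value*
$$\bar Q_h(y)=R(h,y)+4\Omega(h+i)\big(\kappa(y,c(h+i))-1\big).\tag{6}$$
*In particular, an entrance has value $\zeta(h)\sigma(c(h))$.*

*Proof.* We use downward induction on $i$. Averaging the values of the two successors at $h-1$ gives (6).

Write $\Omega$ and $c$ for their values at $h+i$. Allowed guesses satisfy $|R(h,y)|\le\Omega$, and $R(h,c)\ge-\Omega$ always holds. A guess $y\ne c$ therefore has value at most $\Omega-3.6\Omega\le R(h,c)$. The guess $y=c$, when allowed, has value exactly $R(h,c)$.

Finally, at depth $i\ge1$ we have $F_S(h)\le R(h,c)$, with equality when $z=c$. That is the only case in which the guess $c$ is not allowed. ∎

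### Mazes

A state of maze $j$ consists of a position $x=(x_0,x_1)\in\{\pm1\}^m\times\{\pm1\}^m$, a counter $l\in\{0,\dots,L\}$, and a flag saying whether the state is *final*. It is final if $l=L$, or if $x_{n\bmod2}=g^{n,j}$ for some epoch $n$. Define
$$U_{x,l}(h)=\sum_{e,k}x_{e,k}\,\alpha_e(h)\,\sigma\big(c_{(e,k,y^j_k)}(h)\big)-2l\,w(h).\tag{7}$$

To *exit from $(x,l)$ at rate $q$* means the following random transition.

- With probability $1/2$, go to the menu state of $-4l\,w^{(q)}$.
- Otherwise choose $(e,k)$ uniformly, and go to the entrance of lock $(e,k,y^j_k)$ labeled $\zeta=4m\,x_{e,k}\alpha_e^{(q)}$.

By Lemma 4, the destination has expected value $U_{x,l}^{(q)}(h)$. Here we use that $n_e(h)=n_e(h+1)$ whenever $\alpha_e(h+1)\ne0$.

A final state has one action, which exits from $(x,l)$ at rate $1$. A nonfinal state has $2m$ actions, each flipping one coordinate of $x$ to give $x'$. With probability $1-1/L$ the next state is $(x',l+1)$. With probability $1/L$ the process exits from $(x',l+1)$ at rate $1/L$.

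**Lemma 5.** *A maze state has $\bar V_h=U_{x,l}(h)$. A final action has $\bar Q_h=U_{x,l}(h)$, and a flip has $\bar Q_h=U_{x',l+1}(h)$.*

*Proof.* We use induction on $h$. All these functions vanish at $h=0$. The formulas for $\bar Q_h$ follow from (5) and the induction hypothesis.

It remains to maximize over flips at a nonfinal state. Flipping $(e,k)$ changes (7) by
$$-2\alpha_e(h)\,x_{e,k}\,g_k^{n_e(h),j}-2w(h)\le0.$$
If $w(h)=0$, every flip attains equality. Otherwise the integer $n$ nearest to $h/T$ is an epoch, and $\alpha_e(h)=w(h)$ for $e=n\bmod2$. Since the state is nonfinal, $x_e$ differs from $g^{n,j}$ in some coordinate. Flipping that coordinate attains equality. ∎

For each $j\in\mathcal J$, add a deterministic chain of length $H-jT$ that enters maze $j$ with $l=0$ and uniform $x$. The average of $U_{x,0}$ over $x$ is identically zero. Every chain state thus has centered value zero for every $h$.

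### Linearity

To keep the state space independent of the secrets, we include lock states with every label $S$, and maze states with both flags when $l<L$. Transitions always enter the correctly labeled version. The formulas for $\bar Q_h$ depend only on successor values, so they also hold at incorrectly labeled states.

By Lemma 1, (6) and (7), every function $h\mapsto h/2+\bar Q_h(s,a)$ is a linear combination of:

- $h$, $w(h)$, the four functions $\alpha_e^{(q)}(h)$, and a basis of $\mathcal L$;
- the $4m$ functions $\alpha_e(h)\sigma(c_\iota(h))$;
- the functions $\Omega_e(h+i)$ and the coordinates of $\Omega_e(h+i)c_\iota(h+i)$, for $i<D$.

There are $d_0=O(m^2D)=O(\log^3H)$ such functions. The coefficients depend only on the labels of $s$ and $a$, and we take them as the features $\phi(s,a)$. The parameter is the vector of function values at $h$. All entries are polynomially bounded in $H$, so rescaling gives the normalization of Definition 2. Rewards are also determined by the labels, so observing them adds no information.

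Take $M=\lfloor d/d_0\rfloor$ independent copies on disjoint coordinates. With probability
$$p=\min\{1,M|\mathcal J|/(4N)\},$$
an episode starts in the chain of a uniformly chosen copy and maze. Otherwise it starts in the sink. This is a time-homogeneous linear-$Q^*$ instance.

### What the learner can observe

Condition on the test episode choosing a given copy and maze $j^\circ$. Give the learner all secrets of the other copies. The initial states of the training episodes are independent of the learner and of the secrets, so we draw them in advance.

Let $\mathcal T$ be the set of mazes of this copy that occur in training. The expected number of training episodes in this copy is at most $|\mathcal J|/4$, and $\Pr(j^\circ\in\mathcal T)\le1/4$.

Reveal the passwords $c(j,k,y^j_k)$ for all $j\in\mathcal T$ and $k\in[m]$. The other passwords remain independent and uniform. The goals $g^{j,j}$ with $j\in\mathcal T$ are now known. Every other goal $g^{n,j}$ has at least $0.45m$ independent uniform coordinates. Indeed, if $n\notin\mathcal T$, none of its coordinates is revealed. If $n\in\mathcal T$ and $n\ne j$, those with $y^j_k\ne y^n_k$ are not revealed.

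Queries disclose nothing further. An episode enters maze $j$ at $h=jT$ and leaves it within $L+1$ steps. Inside a lock, $h+i$ is constant. So the time profiles in (6) and (7) are evaluated only on $[jT-L-1,jT]$. On this interval, $\alpha_e$ and $\Omega_e$ vanish for the parity opposite to $j$, and $n_e=j$ for the parity of $j$. The values returned in training therefore involve only revealed passwords.

The unrevealed passwords can affect the observations only through three *accidents*:

1. a maze position matches a goal that is not fully revealed;
2. a guess equals an unrevealed password of its lock;
3. a lock reaches depth $D$.

Define an idealized run of training and testing as follows. Flags ignore goals that are not fully revealed, the sets $S$ ignore unrevealed passwords, and depth $D$ is replaced by the sink. Queries are answered by the same formulas as before. This run is independent of the unrevealed passwords. Using the same randomness, it agrees with the real run until the first accident.

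In the idealized run, an episode in this copy has an accident with probability at most
$$H|\mathcal N|\big(2^{-0.45m}+|\mathcal C|^{-1}\big)+2^{-D}\le3/H^2.$$
The expected number of such episodes, including the test, is at most $H$. So the two runs differ with probability at most $3/H$.

### Suboptimality

If $j^\circ\notin\mathcal T$, the idealized test maze has no final state with $l<L$. Whatever the policy, it then makes $L$ flips with probability $(1-1/L)^{L-1}\ge1/e$. The real test episode therefore makes $L$ flips with probability at least
$$\frac3{4e}-\frac3H\ge\frac15.$$

During these flips, with $e=j^\circ\bmod2$, we have $w=\alpha_e=G$ and $\alpha_{1-e}=0$. Hence
$$U_{x,l}=G\langle x_e,g^{j^\circ,j^\circ}\rangle-2lG,$$
which does not depend on $h$. By Lemma 5, the gaps of the $L$ flips telescope to at least $2LG-2mG\ge LG$.

All other gaps are nonnegative. By (1), the suboptimality averaged over the secrets is at least $pLG/5$, and some choice of the secrets attains at least this average. Substituting $LG\asymp H/\log^2H$, $|\mathcal J|\asymp\sqrt H$ and $M\gtrsim d/\log^3H$ proves the theorem. ∎
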